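# Three Regimes in the Sample Complexity of Mini-Batch AUC Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mini-batch AUC optimization (MBA) minimizes a pairwise squared loss with an elastic net penalty on a random sample of pairs. Its analysis asks for order $\log(d)/\epsilon^2$ pairs to reach accuracy $\epsilon$ with $d$ features. This paper determines how far that bound can be lowered for features of bounded Euclidean norm. We construct datasets that are hard for every algorithm, and show that MBA, restricted to the norm ball its analysis assumes, matches the resulting lower bound. The match is up to an absolute constant in all parameters, provided that $d\ge3$, the norm bounds are not too small, and $\epsilon$ and the failure probability are below explicit thresholds. For the lasso in high dimension, the optimal sample size grows first as $\epsilon^{-2}$, then as $\epsilon^{-3/2}$, and finally as $\epsilon^{-1}$. The same datasets close a gap between the known bounds for bounded least squares with linear predictors.

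*Index Terms*—Area under curve, mini batch, elastic net, lasso, sample complexity, minimax lower bounds.

## I. INTRODUCTION

The area under the ROC curve (AUC) is an average over positive/negative pairs, and so are its convex surrogates. Sampling the pairs is a natural way to reduce the cost of training. The MBA algorithm of Gultekin, Saha, Ratnaparkhi and Paisley [1] draws $S$ pairs, forms the first two moments of their differences, and solves an elastic net problem with penalties $\lambda_1,\lambda_2$.

Suppose the differences have norm at most one, their second moment matrix has spectral norm at most $\rho$, and the solutions have squared norm at most $R$. Theorem 4 of [1] asks for order $\rho R^2\log(d/p)/\epsilon^2$ pairs to bring the all-pairs objective within $\epsilon$ of its minimum with probability $1-p$. A later analysis [2] obtains the same order. Neither comes with a lower bound, and in both the penalties enter the sample size only through $R$.

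We show that the optimal worst-case sample size has order

$$\frac{R}{\epsilon}\Big(k+\log\frac1p\Big),\qquad k=\min\Big\{d,\ \frac{\rho}{\lambda_1^2},\ \frac1{\lambda_2R},\ \frac1{\lambda_1\sqrt{R\epsilon}},\ \frac1\epsilon\Big\}.\tag{1}$$

Here $\rho\le1$ and $R\le1/(\lambda_1^2+\lambda_2)$, without loss of generality. The lower bound applies to every algorithm that reads $S$ instances of each class. It assumes $d\ge3$, $\rho R\ge520$, $\epsilon\le2^{-18}$ and $p\le1/8$. MBA, restricted to the ball of squared radius $R$, attains Eq. (1) when $\rho R\ge1$ and $\epsilon\le1/2$, provided that $\epsilon\le1/\log^2\min\{d,R\}$. Without the last condition it pays an additive logarithm, and we show by example that it cannot avoid this. As in [1], these guarantees concern the surrogate objective and its minimizer, not the AUC itself.

Pair sampling has also been studied through incomplete U-statistics [3] and survey designs [4], where the aim is to retain a root-$n$ learning rate. For regression, three terms of Eq. (1) correspond to familiar upper bounds. These are $R/\epsilon^2$ for smooth losses [5], $1/(\lambda_2\epsilon)$ for strongly convex penalties [6], [7], and $Rd/\epsilon$ for exp-concave losses [8], [9]. Our contribution is the two terms containing $\lambda_1$, and a lower bound that matches all five.

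The exponent $3/2$ is consistent with the entropy estimates of Ball and Pajor [10] for convex hulls of vectors with decaying norms. Minimax rates over $\ell_1$ balls [11] concern a well-specified model with normalized columns. The recent dimension-free sampling bounds of [12] concern uniform approximation of regularized Lipschitz losses.

The nearest lower bounds are for least squares without a penalty. Shamir [13] proves an excess risk of order $(d+R)/S$ for large $S$. Vaškevičius and Zhivotovskiy [14] raise this to $d^{3/2}/S$ for the constrained least squares estimator when $R\asymp d$, while the known upper bound is $dR/S$. We prove that $dR/S$ is necessary for every estimator that outputs a linear predictor. From these two papers we take the ideas of using rare points with large residuals, and of placing the noise on points of high leverage.

Section II fixes the setting and Section III constructs the hard datasets. Section IV proves the two bounds. Section V gives their consequences, and Section VI concludes.

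## II. BACKGROUND: OBJECTIVE AND ACCESS MODEL

### A. The Pairwise Objective

A dataset consists of $N_+$ positive and $N_-$ negative instances in $\mathbb R^d$, scaled to have norm at most $1/2$. Let $\boldsymbol z=\boldsymbol x_i^+-\boldsymbol x_j^-$ for a uniformly random pair, so that $\|\boldsymbol z\|_2\le1$. Up to an additive constant, the objective of [1] is

$$\mathcal L_N(\boldsymbol w)=\tfrac12\mathbb E(1-\boldsymbol w^\top\boldsymbol z)^2+\lambda_1\|\boldsymbol w\|_1+\tfrac{\lambda_2}2\|\boldsymbol w\|_2^2,\qquad\lambda_1,\lambda_2\ge0.\tag{2}$$

We write $\mathcal E(\boldsymbol w)=\mathcal L_N(\boldsymbol w)-\min\mathcal L_N$.

MBA draws independent copies $\boldsymbol z_1,\dots,\boldsymbol z_S$ of $\boldsymbol z$. It minimizes $\mathcal L_S$, which is Eq. (2) with the expectation replaced by the sample mean. Let $\boldsymbol\Sigma_N$ and $\boldsymbol\Sigma_S$ be the exact and sampled second moment matrices of $\boldsymbol z$, and put $\|\boldsymbol v\|_N^2=\boldsymbol v^\top\boldsymbol\Sigma_N\boldsymbol v$ and $\|\boldsymbol v\|_S^2=\boldsymbol v^\top\boldsymbol\Sigma_S\boldsymbol v$.

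Let $\mathcal D$ be the class of datasets, of any size, for which $\|\boldsymbol\Sigma_N\|_2\le\rho$ and $\mathcal L_N$ has a minimizer $\boldsymbol w_N$ with $\|\boldsymbol w_N\|_2^2\le R$. Throughout we assume

$$\rho\le1,\qquad(\lambda_1^2+\lambda_2)R\le1,\qquad\rho R\ge1.\tag{3}$$

The first condition loses no generality, because $\|\boldsymbol z\|_2\le1$. Neither does the second. Comparison with $\boldsymbol w=\boldsymbol0$ shows that every minimizer of $\mathcal L_N$ or $\mathcal L_S$ satisfies $2\lambda_1\|\boldsymbol w\|_1+\lambda_2\|\boldsymbol w\|_2^2\le1$, and hence

$$(\lambda_1^2+\lambda_2)\|\boldsymbol w\|_2^2\le1.\tag{4}$$

The third condition says that the norm bounds permit score differences of order one, which is the target of the squared loss.

Under Eq. (3) we have $k\ge1$ whenever $\epsilon\le1$. We read $1/0$ as $\infty$, and $c,C,C_1$ denote positive absolute constants.

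### B. Access Model

An *$S$-sample algorithm* knows all parameters. It reads at most $S$ instances of each class and outputs a vector $\hat{\boldsymbol w}\in\mathbb R^d$. It may be randomized, choose instances adaptively, and use every pair among the instances it has read. Since $\mathcal L_N$ is determined by the first two moments of each class, one full pass solves the problem exactly. The question is how much must be read when the dataset is very large.

### C. Matrix Concentration

We use a standard consequence of the intrinsic-dimension Bernstein inequality.

**Lemma 1:** Let $J$ be a nonempty set of coordinates, $0<\tau\le1$ and $L\ge1$. Suppose that

$$S\ge C_1\tau^{-1}\big(\log\min\{|J|,1/\tau\}+L\big).$$

Then with probability at least $1-e^{-L}$, every $\boldsymbol v$ supported on $J$ satisfies

$$\big|\|\boldsymbol v\|_S^2-\|\boldsymbol v\|_N^2\big|\le\tfrac1{20}\big(\|\boldsymbol v\|_N^2+\tau\|\boldsymbol v\|_2^2\big).$$

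**Proof:** Theorem 7.7.1 of [15] states the following. Let $\boldsymbol X_s$ be independent centered symmetric matrices with $\|\boldsymbol X_s\|_2\le b$ and $\sum_s\mathbb E\boldsymbol X_s^2\preceq\boldsymbol V$. Put $v=\|\boldsymbol V\|_2$. For $t\ge\sqrt v+b/3$,

$$P\Big(\lambda_{\max}\Big(\sum_s\boldsymbol X_s\Big)\ge t\Big)\le\frac{4\operatorname{tr}\boldsymbol V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

Let $\boldsymbol y=((\boldsymbol\Sigma_N)_{JJ}+\tau\boldsymbol I)^{-1/2}\boldsymbol z_J$ and $\boldsymbol M=\mathbb E\boldsymbol y\boldsymbol y^\top$. Then $\|\boldsymbol y\|_2^2\le1/\tau$, $\boldsymbol M\preceq\boldsymbol I$ and $\operatorname{tr}\boldsymbol M\le\min\{|J|,1/\tau\}$. Obtain $\boldsymbol M'$ from $\boldsymbol M$ by raising one largest eigenvalue to one. Apply the inequality to $\pm(\boldsymbol y_s\boldsymbol y_s^\top-\boldsymbol M)/S$, with $\boldsymbol V=\boldsymbol M'/(\tau S)$, $b=v=1/(\tau S)$ and $t=1/20$. ∎

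## III. A FAMILY OF HARD DATASETS

All negative instances are placed at the origin, so $\boldsymbol z$ is a random positive instance. The nonzero positives play three roles.

- One frequent point drives a weight $w_0$ up to order $\sqrt R$.
- Rare points turn this weight into noise of size $\sqrt R$, which hides the signs of $m$ weight differences.
- A second frequent point forces both weights in each difference to be nonnegative. The $\ell_1$ penalty then depends only on their sum, and cannot shrink the difference to zero.

Fix an integer $m\ge1$, a rational $\gamma>0$, a number $b\in(0,1]$, and $a>0$ with $a^2\in[64/R,65/R]$ rational. Put $\alpha=\max\{8\lambda_1,a/\sqrt m\}$. We require

$$2m+1\le d,\qquad8m\alpha^2\le\rho,\qquad2m\lambda_2\le a^2b^2,\qquad3\gamma m\alpha\le ab.\tag{5}$$

These conditions imply $a^2\le m\alpha^2\le1/8$ and $\gamma\le1/3$. Also, Eq. (3) gives $a\ge8\lambda_1$ and $a^2\ge64\lambda_2$.

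Let $\boldsymbol e_0,\dots,\boldsymbol e_{2m}$ be coordinate vectors. For $\boldsymbol\theta\in\{\pm1\}^m$, Table I defines a distribution $P_{\boldsymbol\theta}$. Its third row stands for $4m$ points, one for each $j\le m$, each $\sigma=\pm1$ and each overall sign. All probabilities are rational, so $P_{\boldsymbol\theta}$ is the exact empirical distribution of arbitrarily large datasets.

TABLE I. THE DISTRIBUTION $P_{\boldsymbol\theta}$ OF THE POSITIVE INSTANCES.

| Point | Probability |
|---|---|
| $a\boldsymbol e_0$ | $1/4$ |
| $\alpha(\boldsymbol e_1+\dots+\boldsymbol e_{2m})$ | $1/4$ |
| $\pm\frac14\big(\sigma\boldsymbol e_0-b(\boldsymbol e_j-\boldsymbol e_{m+j})\big)$ | $a^2(1+\sigma\gamma\theta_j)/m$ each |
| $\boldsymbol0$ | $1/2-4a^2$ |

For a weight vector $\boldsymbol w$, write $t_j=w_j+w_{m+j}$ and $u_j=w_j-w_{m+j}$. Let $f(\boldsymbol w)$ be the fraction of indices $j\le m$ with $\theta_ju_j\le0$.

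**Lemma 2:** Under Eq. (5), these datasets belong to $\mathcal D$. They have a minimizer $\boldsymbol w_N$ such that, for every $\boldsymbol w$,

$$\mathcal E(\boldsymbol w)\ge\frac{\gamma^2}{1600}f(\boldsymbol w),\qquad\|\boldsymbol w-\boldsymbol w_N\|_2^2\ge\frac{m\gamma^2}{200a^2b^2}f(\boldsymbol w).\tag{6}$$

**Proof:** The nonzero points have squared norms $a^2$, $2m\alpha^2$ and at most $3/16$. None of these exceeds $1/4$. Moreover $\|\boldsymbol\Sigma_N\|_2\le\operatorname{tr}\boldsymbol\Sigma_N\le a^2+m\alpha^2/2\le\rho$.

Weights on unused coordinates can only increase both left sides of Eq. (6), so we set them to zero. The overall sign cancels the linear terms of the rare points. Up to an additive constant,

$$\begin{aligned}8\mathcal L_N={}&(1-aw_0)^2+\Big(1-\alpha\sum_jt_j\Big)^2+a^2w_0^2+\frac{a^2}m\sum_j\big(b^2u_j^2-2\gamma b\theta_jw_0u_j\big)\\&+8\lambda_1\Big(|w_0|+\sum_j\max\{|t_j|,|u_j|\}\Big)+2\lambda_2\Big(2w_0^2+\sum_j(t_j^2+u_j^2)\Big).\end{aligned}$$

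Let $Q$ be the quadratic obtained by replacing the bracket after $8\lambda_1$ with $w_0+\sum_jt_j$. Then $Q\le8\mathcal L_N$, with equality when $w_0\ge0$ and $|u_j|\le t_j$ for all $j$.

Consider a displacement that changes $w_0$ by $\Delta_0$ and $u_j$ by $\Delta_j$. The second-order part of $Q$ at this displacement is at least

$$2a^2\Delta_0^2+\frac{a^2}m\sum_j\big(b^2\Delta_j^2-2\gamma b\theta_j\Delta_0\Delta_j\big)\ge\frac{a^2b^2}{2m}\sum_j\Delta_j^2,\tag{7}$$

since $2\gamma b|\Delta_0\Delta_j|\le2\gamma^2\Delta_0^2+b^2\Delta_j^2/2$. In particular $Q$ is convex.

Put $\kappa=a^2b^2/(a^2b^2+2m\lambda_2)\in[1/2,1]$. The gradient of $Q$ vanishes at $w_0=w_0^\star$, $t_j=t^\star$, $u_j=\theta_ju^\star$, where

$$\begin{aligned}w_0^\star&=\frac{a-4\lambda_1}{a^2(2-\gamma^2\kappa)+4\lambda_2}\in\Big[\frac1{5a},\frac1a\Big],\\t^\star&=\frac{\alpha-4\lambda_1}{m\alpha^2+2\lambda_2}\in\Big[\frac1{3m\alpha},\frac1{m\alpha}\Big],\\u^\star&=\frac{\gamma\kappa w_0^\star}b\in\Big[\frac\gamma{10ab},\frac\gamma{ab}\Big].\end{aligned}$$

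The last condition in Eq. (5) gives $u^\star\le t^\star$. Hence $Q=8\mathcal L_N$ at this point, which is therefore a minimizer $\boldsymbol w_N$ of $\mathcal L_N$. Its squared norm is at most $(w_0^\star)^2+m(t^\star)^2\le2/a^2\le R$.

Finally, the displacement $\boldsymbol w-\boldsymbol w_N$ has $\sum_j\Delta_j^2\ge mf(\boldsymbol w)(u^\star)^2$. The first bound in Eq. (6) follows from $8\mathcal E(\boldsymbol w)\ge Q(\boldsymbol w)-Q(\boldsymbol w_N)$ and Eq. (7). The second follows from $\|\boldsymbol w-\boldsymbol w_N\|_2^2\ge\frac12\sum_j\Delta_j^2$. ∎

## IV. THEORETICAL ANALYSIS

### A. Lower Bound for All Algorithms

The five terms in the definition of $k$ are, up to constants, the limits that Eq. (5) places on the number $m$ of hidden signs.

**Theorem 3:** Assume Eq. (3), $d\ge3$, $\rho R\ge520$, $0<\epsilon\le2^{-18}$ and $0<p\le1/8$. If

$$S\le c\,\frac R\epsilon\Big(k+\log\frac1p\Big),$$

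then for every $S$-sample algorithm there is a dataset in $\mathcal D$ on which $P(\mathcal E(\hat{\boldsymbol w})>\epsilon)>p$.

**Proof:** Take $b=1$ and a rational $\gamma\in[120\sqrt\epsilon,121\sqrt\epsilon]$. Let $m$ be either $1$ or $m_0=\max\{1,\lfloor2^{-18}k\rfloor\}$. For both choices, the definition of $k$ and the hypotheses give

$$2m+1\le d,\quad512m\lambda_1^2\le\rho,\quad m\lambda_2R\le1,\quad m\epsilon\le2^{-18},\quad m\lambda_1\sqrt{R\epsilon}\le2^{-9}.$$

We check Eq. (5). Its first and third conditions are immediate. The second holds because $8m\alpha^2=\max\{512m\lambda_1^2,8a^2\}$ and $8a^2\le520/R\le\rho$. The fourth holds because

$$\frac{3\gamma m\alpha}a\le363\max\big\{m\lambda_1\sqrt{R\epsilon},\sqrt{m\epsilon}\big\}<1.$$

By Lemma 2, $f(\hat{\boldsymbol w})\ge1/8$ implies $\mathcal E(\hat{\boldsymbol w})\ge\gamma^2/12800>\epsilon$.

Draw $\boldsymbol\theta$ uniformly, and suppose first that the algorithm receives $S$ independent draws from $P_{\boldsymbol\theta}$. If $\boldsymbol\theta'$ differs from $\boldsymbol\theta$ in one coordinate, then

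$$\mathrm{KL}\big(P_{\boldsymbol\theta}^{\otimes S}\,\|\,P_{\boldsymbol\theta'}^{\otimes S}\big)=\frac{4Sa^2}m\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{12Sa^2\gamma^2}m\le2\cdot10^7\,\frac{S\epsilon}{mR}.\tag{8}$$

Any test between two equally likely distributions errs with probability at least $\frac12(1-\sqrt{\mathrm{KL}/2})$, and also at least $\frac14e^{-\mathrm{KL}}$ [16, Ch. 2]. As in Assouad's method, we regard the sign of $\hat u_j$ as a test for $\theta_j$.

(i) Suppose $k\ge\log(1/p)$, and take $m=m_0\ge2^{-19}k$. For small $c$, Eq. (8) is at most $1/8$. Each sign is then wrong with probability at least $3/8$, so $\mathbb Ef\ge3/8$. Since $f\le1$, we get $P(f\ge1/8)\ge2/7>p$.

(ii) Suppose $k<\log(1/p)$, and take $m=1$. For small $c$, Eq. (8) is at most $\frac14\log(1/p)$. Then $P(f=1)\ge p^{1/4}/4>p$.

Now list $N_+$ positives with empirical distribution $P_{\boldsymbol\theta}$ in uniformly random order. However the algorithm chooses its positions, it sees a sample without replacement. This sample is within total variation $S^2/N_+$ of an independent one. For large $N_+$ the failure probability therefore still exceeds $p$. By averaging, it does so for some fixed $\boldsymbol\theta$ and some fixed order. ∎

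### B. Matching Upper Bound for MBA

Fix a dataset in $\mathcal D$ and define

$$\xi=1-\boldsymbol w_N^\top\boldsymbol z,\qquad\boldsymbol g=\mathbb E[\xi\boldsymbol z],\qquad\boldsymbol\eta=\frac1S\sum_s\xi_s\boldsymbol z_s-\boldsymbol g.$$

Since $R\ge1$ and $\mathcal L_N(\boldsymbol w_N)\le1/2$, we have $\xi^2\le4R$ and $\mathbb E\xi^2\le1$.

Optimality gives $\boldsymbol g=\lambda_2\boldsymbol w_N+\lambda_1\boldsymbol\nu$, where $\boldsymbol\nu$ is a subgradient of $\|\cdot\|_1$ at $\boldsymbol w_N$. Put

$$D(\boldsymbol v)=\lambda_1\big(\|\boldsymbol w_N+\boldsymbol v\|_1-\|\boldsymbol w_N\|_1-\boldsymbol\nu^\top\boldsymbol v\big),$$

which is a sum of nonnegative terms, one for each coordinate. Expanding the squares gives

$$\mathcal E(\boldsymbol w_N+\boldsymbol v)=\tfrac12\|\boldsymbol v\|_N^2+\tfrac{\lambda_2}2\|\boldsymbol v\|_2^2+D(\boldsymbol v),\tag{9}$$

$$\mathcal L_S(\boldsymbol w_N+\boldsymbol v)-\mathcal L_S(\boldsymbol w_N)=\mathcal E(\boldsymbol w_N+\boldsymbol v)+\tfrac12\big(\|\boldsymbol v\|_S^2-\|\boldsymbol v\|_N^2\big)-\boldsymbol\eta^\top\boldsymbol v.\tag{10}$$

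As in [14], [17], we bound the quadratic and linear errors separately near $\boldsymbol w_N$. Lemma 1 handles the first. For the second we use the PAC-Bayesian method of [18], with shifts of a heavy-tailed product prior as in [19]. A Laplace prior lets us exploit the $\ell_1$ and $\ell_2$ norms at once.

**Lemma 4:** Let $\boldsymbol A$ be a fixed matrix with $\|\boldsymbol A\boldsymbol z\|_2^2\le1/\epsilon$ always and $\mathbb E[\xi^2\|\boldsymbol A\boldsymbol z\|_2^2]\le1$. Let $L>0$ and $S\ge4RL/\epsilon$. With probability at least $1-2e^{-L}$, for every $\boldsymbol h$ and $\boldsymbol v=\boldsymbol A^\top\boldsymbol h$,

$$\boldsymbol\eta^\top\boldsymbol v\le\frac{\|\boldsymbol v\|_S^2+\|\boldsymbol v\|_N^2}{100}+\frac\epsilon{50}+\frac{200R\,(\mathcal K(\boldsymbol h)+L)}S,\tag{11}$$

where

$$\mathcal K(\boldsymbol h)=\min\Big\{\frac{\|\boldsymbol h\|_1}{\sqrt{R\epsilon}},\ \frac{\|\boldsymbol h\|_2^2}{2R\epsilon}\Big\}.$$

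**Proof:** Put $\beta=1/(200R)$ and

$$\boldsymbol G=\boldsymbol A\Big(\frac1S\sum_s\xi_s^2\boldsymbol z_s\boldsymbol z_s^\top+\mathbb E[\xi^2\boldsymbol z\boldsymbol z^\top]\Big)\boldsymbol A^\top.$$

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence $\mathbb Ee^{X-X^2/2}\le e^{\mathbb EX+\mathbb EX^2/2}$ for any bounded $X$. Taking $X=\beta\xi_s\boldsymbol y^\top\boldsymbol A\boldsymbol z_s$ and multiplying over $s$ shows that $\mathbb Ee^{Z(\boldsymbol y)}\le1$ for every fixed $\boldsymbol y$, where

$$Z(\boldsymbol y)=S\Big(\beta\boldsymbol y^\top\boldsymbol A\boldsymbol\eta-\frac{\beta^2}2\boldsymbol y^\top\boldsymbol G\boldsymbol y\Big).$$

Let $\pi_{\boldsymbol h}$ be the product Laplace distribution with center $\boldsymbol h$ and scale $\sqrt{R\epsilon}$. Its covariance is $2R\epsilon\boldsymbol I$. With $x_j=|h_j|/\sqrt{R\epsilon}$,

$$\mathrm{KL}(\pi_{\boldsymbol h}\|\pi_{\boldsymbol0})=\sum_j(x_j+e^{-x_j}-1)\le\mathcal K(\boldsymbol h).$$

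By Fubini's theorem and Markov's inequality, $\int e^Z\,d\pi_{\boldsymbol0}\le e^L$ with probability at least $1-e^{-L}$. On this event the Donsker–Varadhan inequality gives $\int Z\,d\pi_{\boldsymbol h}\le\mathcal K(\boldsymbol h)+L$ for all $\boldsymbol h$. That is,

$$\boldsymbol\eta^\top\boldsymbol v\le\frac\beta2\big(\boldsymbol h^\top\boldsymbol G\boldsymbol h+2R\epsilon\operatorname{tr}\boldsymbol G\big)+\frac{\mathcal K(\boldsymbol h)+L}{\beta S}.$$

Since $\xi^2\le4R$, we have $\boldsymbol h^\top\boldsymbol G\boldsymbol h\le4R(\|\boldsymbol v\|_S^2+\|\boldsymbol v\|_N^2)$.

The variables $\xi_s^2\|\boldsymbol A\boldsymbol z_s\|_2^2$ lie in $[0,4R/\epsilon]$ and have mean at most one. A Chernoff bound using $e^x\le1+2x$ on $[0,1]$ shows that their average is at most $2+4RL/(\epsilon S)\le3$, with probability at least $1-e^{-L}$. Then $\operatorname{tr}\boldsymbol G\le4$, and Eq. (11) follows. ∎

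**Theorem 5:** Assume Eq. (3), $0<\epsilon\le1/2$ and $0<p<1$. Put $\ell=\log\min\{d,R\}$, and suppose that

$$\ell\le\epsilon^{-1/2}+\log(1/p).\tag{12}$$

Let $S\ge C(R/\epsilon)(k+\log(1/p))$, and fix any dataset in $\mathcal D$. With probability at least $1-p$, every $\boldsymbol w$ with $\|\boldsymbol w\|_2^2\le R$ and $\mathcal L_S(\boldsymbol w)\le\mathcal L_S(\boldsymbol w_N)$ satisfies $\mathcal E(\boldsymbol w)\le\epsilon$.

Without Eq. (12), the same holds for $S\ge C(R/\epsilon)(k+\ell+\log(1/p))$.

**Proof:** The last claim follows from the first on replacing $p$ by $pe^{-\ell}$. For the first, put $L=\log(6/p)$ and

$$V=\{\boldsymbol v:\ \mathcal E(\boldsymbol w_N+\boldsymbol v)\le\epsilon,\ \|\boldsymbol v\|_2^2\le4R\}.$$

We will show that with probability at least $1-6e^{-L}$, every $\boldsymbol v\in V$ satisfies two bounds:

- Quadratic: $\big|\|\boldsymbol v\|_S^2-\|\boldsymbol v\|_N^2\big|\le\epsilon$.
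- Linear: $\boldsymbol\eta^\top\boldsymbol v\le2\epsilon/5$.

These suffice. Suppose some $\boldsymbol w$ as in the theorem had $\mathcal E(\boldsymbol w)>\epsilon$. The segment from $\boldsymbol w_N$ to $\boldsymbol w$ would then contain a point $\boldsymbol w_N+\boldsymbol v$ with $\boldsymbol v\in V$ and excess exactly $\epsilon$. By convexity the left side of Eq. (10) would be nonpositive, while its right side would be at least $\epsilon/10$.

By Eq. (9) and $\mathcal L_N(\boldsymbol w_N+\boldsymbol v)\le1$, every $\boldsymbol v\in V$ satisfies

$$\|\boldsymbol v\|_N^2+\lambda_2\|\boldsymbol v\|_2^2\le2\epsilon,\qquad D(\boldsymbol v)\le\epsilon,\qquad\lambda_1\|\boldsymbol v\|_1\le3/2.\tag{13}$$

Let $k_0$ be the minimum of the first two terms defining $k$, and $k_1$ the minimum of the last three.

(i) Suppose $k_1\le10^4k_0$, so that $k_1\le10^4k$. We apply Lemma 1 to all coordinates, with $\tau=\max\{\lambda_2,\epsilon/R\}$. There are two possibilities for its sample size condition.

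- If $k_1=1/(\lambda_2R)$, then $1/\tau\le Rk_1$. Also Eq. (12) and $k_1\le1/\epsilon$ give $\log\min\{d,1/\tau\}\le\ell+\log k_1\le2/\epsilon+L$.
- Otherwise $k_1\ge\epsilon^{-1/2}$ by Eq. (3). Then $1/\tau\le R/\epsilon$ and $\log\min\{d,1/\tau\}\le\ell+\log(1/\epsilon)\le2k_1+L$.

In both, $2C_1R(k_1+L)/\epsilon$ samples suffice. Since $\|\boldsymbol v\|_N^2+\tau\|\boldsymbol v\|_2^2\le6\epsilon$ on $V$, the quadratic bound follows.

Next apply Lemma 4 with $\boldsymbol A=\boldsymbol I$. Eq. (13) and $\|\boldsymbol v\|_2^2\le4R$ give $\mathcal K(\boldsymbol v)\le2k_1$. We also have $\|\boldsymbol v\|_S^2+\|\boldsymbol v\|_N^2\le5\epsilon$. The linear bound follows for large $C$.

(ii) Suppose $k_1>10^4k_0$. Then $k=k_0$ and $k\epsilon\le10^{-4}$. If $k=d$, let $J$ contain all coordinates. Otherwise $k=\rho/\lambda_1^2$, and we let

$$J=\{j:\ |g_j|\ge\lambda_1/2\}.$$

By Cauchy–Schwarz, $\|\boldsymbol g\|_2^2\le\rho\,\mathbb E\xi^2\le\rho$. So $|J|\le4k$ in either case. This is the usual count of active lasso coordinates [20], applied to the exact gradient.

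Write $\boldsymbol v=\boldsymbol v_J+\boldsymbol r$, where $\boldsymbol r$ is supported outside $J$. If $k=d$, then $\boldsymbol r=\boldsymbol0$. Otherwise each $j\notin J$ has $(\boldsymbol w_N)_j=0$ and $|\nu_j|<1/2$, so $D(\boldsymbol v)\ge\lambda_1\|\boldsymbol r\|_1/2$. In both cases, on $V$,

$$\rho\|\boldsymbol r\|_2^2\le4k\epsilon^2\le4\cdot10^{-4}\epsilon.\tag{14}$$

Lemma 1 on all coordinates, with $\tau=1/R\le\rho$, gives $\|\boldsymbol\Sigma_S\|_2\le2\rho$. It needs $C_1R(\ell+L)$ samples, which are available by Eq. (12). Hence $\|\boldsymbol r\|_N$ and $\|\boldsymbol r\|_S$ are at most $0.03\sqrt\epsilon$, and $\|\boldsymbol v_J\|_N^2\le3\epsilon$.

If $J$ is empty, the steps for $\boldsymbol v_J$ below are omitted. Lemma 1 on $J$, with $\tau=\epsilon/R$, gives

$$\big|\|\boldsymbol v_J\|_S^2-\|\boldsymbol v_J\|_N^2\big|\le7\epsilon/20.$$

Both seminorms of $\boldsymbol v_J$ are thus at most $2\sqrt\epsilon$. Adding $\boldsymbol r$ changes each square by at most $0.13\epsilon$, which proves the quadratic bound.

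For the linear bound we use Lemma 4 twice. For $\boldsymbol r$, take $\boldsymbol A=\boldsymbol I$. Eq. (14) and $\rho R\ge1$ give $\mathcal K(\boldsymbol r)\le1$. For $\boldsymbol v_J$, put $\boldsymbol H=(\boldsymbol\Sigma_N)_{JJ}+(\epsilon/R)\boldsymbol I$ and take

$$\boldsymbol A\boldsymbol z=(4R|J|)^{-1/2}\boldsymbol H^{-1/2}\boldsymbol z_J,\qquad\boldsymbol h=(4R|J|)^{1/2}\boldsymbol H^{1/2}\boldsymbol v_J.$$

Then $\|\boldsymbol A\boldsymbol z\|_2^2\le1/\epsilon$, and $\mathbb E[\xi^2\|\boldsymbol A\boldsymbol z\|_2^2]\le\operatorname{tr}(\boldsymbol H^{-1}(\boldsymbol\Sigma_N)_{JJ})/|J|\le1$. Since $\boldsymbol v_J^\top\boldsymbol H\boldsymbol v_J\le7\epsilon$, we have $\mathcal K(\boldsymbol h)\le14|J|\le56k$.

For each of $\boldsymbol r$ and $\boldsymbol v_J$, the two squared seminorms sum to at most $7\epsilon$. For large $C$, Eq. (11) therefore bounds each of $\boldsymbol\eta^\top\boldsymbol r$ and $\boldsymbol\eta^\top\boldsymbol v_J$ by $\epsilon/5$.

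Each lemma was used at most twice, so the failure probability is at most $6e^{-L}=p$. ∎

Theorem 5 covers the output of MBA whenever its squared norm is at most $R$, which is the assumption made in [1]. By Eq. (4) this is automatic when $R=1/(\lambda_1^2+\lambda_2)$. For smaller $R$ it can be enforced by restricting the final minimization to the ball. Under the hypotheses of Theorem 3 and Eq. (12), the optimal sample size is therefore given by Eq. (1). In particular, forming the Cartesian product of the sampled instances gains at most a constant factor in the worst case.

### C. The Logarithm at Coarse Accuracy

Condition (12) cannot be removed from the first claim of Theorem 5. The reason is a coupon collector effect, which [14, Proposition 2.3] exhibits for some minimizer of constrained least squares. For the lasso it can affect every minimizer.

**Proposition 6:** Let $\lambda_2=0$, $0<\lambda_1\le2^{-8}$, $R=\lambda_1^{-2}$, $\rho=1$ and $d\ge4$. For every $S\ge R$ there is a dataset in $\mathcal D$ on which, with probability at least $1/4$, every minimizer $\boldsymbol w$ of $\mathcal L_S$ has $\mathcal E(\boldsymbol w)\ge cR\ell/S$.

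**Proof:** Put $m=\min\{d,\lfloor1/\lambda_1\rfloor\}$, $a=8\lambda_1$ and $q=1-m^{-1/S}$. Then $\log m\ge\ell/3$ and $(\log m)/(2S)\le q\le1/(2m)$.

Place the negatives at the origin. Let $\boldsymbol z$ equal $a(\boldsymbol e_1+\dots+\boldsymbol e_m)$ with probability $1/2$, equal $-\boldsymbol e_j/2$ with probability $q$ for each $j\le m$, and vanish otherwise. All norms are at most $1/2$.

Call $j$ *unseen* if $-\boldsymbol e_j/2$ is not sampled. The number $U$ of unseen indices has $\mathbb EU=1$ and $\mathbb EU^2\le2$. So $P(U\ge1)\ge1/2$ and $P(U\ge4)\le1/8$. With probability at least $3/8-e^{-S/8}>1/4$, we have $1\le U\le3$ and the first point makes up at least a quarter of the sample. By continuity this remains true for a slightly larger rational $q$. The distribution is then that of a finite dataset, which lies in $\mathcal D$ by Eq. (4).

On this event, let $\boldsymbol w$ minimize $\mathcal L_S$. Moving positive weight from a seen index to an unseen one strictly lowers $\mathcal L_S$, so seen indices have $w_j\le0$. Optimality in an unseen coordinate gives $\frac a4|1-a\sum_jw_j|\le\lambda_1$, so $\sum_jw_j\ge1/(2a)$. Thus one weight is at least $1/(6a)$ and, as $m\ge4$, another is nonpositive.

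Let $\bar{\boldsymbol w}$ replace each of $w_1,\dots,w_m$ by their mean. This preserves their sum and does not increase the $\ell_1$ norm. Therefore

$$\mathcal E(\boldsymbol w)\ge\mathcal L_N(\boldsymbol w)-\mathcal L_N(\bar{\boldsymbol w})\ge\frac q8\|\boldsymbol w-\bar{\boldsymbol w}\|_2^2\ge\frac q{576a^2}\ge\frac{cR\ell}S.\qquad∎$$

## V. CONSEQUENCES

### A. The Three Regimes of the Lasso

Take $\lambda_2=0$, $\rho=1$, $d\ge\lambda_1^{-2}$ and fixed $p$. Under the hypotheses of Theorem 3 and Eq. (12), Table II lists the optimal sample size.

TABLE II. OPTIMAL SAMPLE SIZE FOR THE LASSO, UP TO CONSTANTS.

| Accuracy | Sample size |
|---|---|
| $\epsilon\ge\lambda_1^2R$ | $R/\epsilon^2$ |
| $\lambda_1^2/R\le\epsilon\le\lambda_1^2R$ | $\sqrt R/(\lambda_1\epsilon^{3/2})$ |
| $\epsilon\le\lambda_1^2/R$ | $R/(\lambda_1^2\epsilon)$ |

The exponent $2$ of [1] is thus correct in the first regime only. No regime depends on $d$ or needs a restricted eigenvalue condition. With no prior bound on the solution, $R=\lambda_1^{-2}$ and the answer is

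$$\min\{\lambda_1^{-2}\epsilon^{-3/2},\ \lambda_1^{-4}\epsilon^{-1}\}.$$

The bound of [1] in this case is $\lambda_1^{-4}\epsilon^{-2}\log d$.

### B. Distance to the Batch Solution

Theorem 4 of [1] converts its bound on the objective into a bound on Euclidean distance. At fine accuracy, this conversion loses only a constant in the worst case. Put $K=\min\{d,\rho/\lambda_1^2,1/(\lambda_2R)\}$.

**Corollary 7:** Assume Eq. (3), $d\ge3$, $\rho R\ge520$, $0<p\le1/8$ and $\lambda_2>0$. Let $\delta>0$ satisfy $\delta^2(K\lambda_1^2+1/R)\le10^{-7}$, and suppose Eq. (12) holds for $\epsilon=\lambda_2\delta^2/2$. The least $S$ for which an $S$-sample algorithm achieves $\|\hat{\boldsymbol w}-\boldsymbol w_N\|_2\le\delta$, with probability at least $1-p$ on all of $\mathcal D$, has order

$$\frac{R\,(K+\log(1/p))}{\lambda_2\delta^2}.$$

**Proof:** The hypotheses give $\epsilon\le10^{-7}\lambda_2R$ and $\lambda_1^2R\epsilon\le K^{-2}$, so $k=K$. The upper bound follows from Theorem 5 and Eq. (9).

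For the lower bound, repeat the proof of Theorem 3 with $b^2=2m\lambda_2/a^2\le1$. Only the last condition of Eq. (5) needs a new check. It now reads $9\gamma^2m\alpha^2\le2\lambda_2$, and it holds because $m\alpha^2\le65(K\lambda_1^2+1/R)$. Eq. (8) does not depend on $b$. By Eq. (6), $f\ge1/8$ forces $\|\hat{\boldsymbol w}-\boldsymbol w_N\|_2^2\ge\gamma^2/(3200\lambda_2)>\delta^2$. ∎

### C. Least Squares with Bounded Data

Consider $n$ independent examples with $\|\boldsymbol x\|_2\le1$ and $|y|\le1$. The excess risk of a predictor is its mean squared error minus that of the best linear predictor of norm at most $B$.

**Corollary 8:** Let $d\ge3$ and $B\ge23$. For every estimator that outputs a linear predictor, there is such a distribution on which the expected excess risk is at least

$$c\min\Big\{1,\ \frac{dB^2}n,\ \frac B{\sqrt n}\Big\}.$$

**Proof:** Apply Theorem 3 with $\lambda_1=\lambda_2=0$, $\rho=1$, $R=B^2$ and $p=1/8$, so that $k=\min\{d,1/\epsilon\}$. Running the estimator on the examples $(\boldsymbol z_s,1)$ is an $n$-sample algorithm. On $\mathcal D$ its excess risk equals $2\mathcal E\ge0$. If $\epsilon$ is a small constant times the displayed minimum, then $n\le cRk/\epsilon$. The excess risk then exceeds $2\epsilon$ with probability above $1/8$. ∎

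This replaces $d+B^2$ in the lower bound of [13] by the product $dB^2$. The three terms are attained by the zero predictor, by constrained least squares [14, Eq. (3)], and by mirror descent [5], [13]. Corollary 8 therefore gives the minimax rate for estimators that output linear predictors, and closes the gap recorded in [14].

## VI. CONCLUSION

We have determined the worst-case number of samples needed to solve the elastic net problem of MBA, up to an absolute constant, under the hypotheses of Theorem 3 and Eq. (12). One family of datasets accounts for all five terms of the answer, and uniform sampling of pairs attains it. The $\ell_1$ penalty lowers the accuracy exponent from $2$ to $3/2$ and then to $1$, with no dependence on the dimension. When Eq. (12) fails, our bounds differ by the additive term $(R/\epsilon)\log\min\{d,R\}$. MBA can incur this term, and we leave open whether another algorithm avoids it.

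## REFERENCES

[1] S. Gultekin, A. Saha, A. Ratnaparkhi, and J. Paisley, "MBA: Mini-batch AUC optimization," arXiv:1805.11221, 2018.

[2] S. Gultekin and J. Paisley, "Risk bounds for low cost bipartite ranking," arXiv:1912.00537, 2019.

[3] S. Clémençon, I. Colin, and A. Bellet, "Scaling-up empirical risk minimization: Optimization of incomplete U-statistics," *J. Mach. Learn. Res.*, 2016.

[4] L. Davy, S. Clémençon, and C. Laclau, "Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization," arXiv:2606.02345, 2026.

[5] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896, 2010.

[6] K. Sridharan, S. Shalev-Shwartz, and N. Srebro, "Fast rates for regularized objectives," in *NIPS*, 2008.

[7] U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi, "Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance," arXiv:1902.03046, 2019.

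[8] T. Yang, Z. Li, and L. Zhang, "A simple analysis for exp-concave empirical minimization with arbitrary convex regularizer," arXiv:1709.02909, 2017.

[9] N. Puchkin and N. Zhivotovskiy, "Exploring local norms in exp-concave statistical learning," in *COLT*, 2023.

[10] K. Ball and A. Pajor, "The entropy of convex bodies with 'few' extreme points," in *Geometry of Banach Spaces*, Cambridge University Press, 1990.

[11] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," arXiv:0910.2042, 2009.

[12] M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips, "Optimal dimension-free sampling for regularized classification," arXiv:2605.23726, 2026.

[13] O. Shamir, "The sample complexity of learning linear predictors with the squared loss," *J. Mach. Learn. Res.*, 2015; arXiv:1406.5143.

[14] T. Vaškevičius and N. Zhivotovskiy, "Suboptimality of constrained least squares and improvements via non-linear predictors," arXiv:2009.09304, 2020.

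[15] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] S. Mendelson, "Learning without concentration," *J. ACM*, 2015.

[18] J.-Y. Audibert and O. Catoni, "Robust linear least squares regression," *Ann. Statist.*, 2011.

[19] A. Dalalyan and A. B. Tsybakov, "Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity," *Mach. Learn.*, 2008.

[20] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, 2009.
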